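# ON THE PACKAGING PROBLEM WITH FREE TOPOLOGY: REGULARITY FOR ELASTIC OBSTACLES AND PERFORATION IN THE RIGID LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The packaging problem asks for a clamped membrane of least measure which touches an obstacle on a prescribed compact set $K\subset\mathbb R^d$. We study it among all open sets containing $K$. The load is smooth, bounded and positive, the obstacle is continuous and lies at a positive distance below the clamping plane, and the problem is assumed feasible. For an elastic obstacle we prove that optimal shapes exist and satisfy an optimality system with a measure as multiplier. Up to null sets they are smooth if $d\le4$, and smooth outside a closed set of dimension at most $d-5$ otherwise. For a rigid obstacle and analytic nondegenerate data, one corner of $K$ destroys existence. In the plane, the number of holes of the elastic optimal shapes near such a corner tends to infinity as the obstacle stiffens.

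**AMS subject classification.** 49Q10, 35R35, 49J40, 90C33

**Key Words.** Packaging problem, implicit complementarity problems, optimum shape design, state constraints, free boundary regularity.

## Introduction

The packaging problem goes back to [4, 15] and is a standard test for optimization with equilibrium constraints. Kočvara and Outrata [19] made the obstacle elastic, so that the state solves an implicit complementarity problem (ICP). They computed shapes with one free side, a graph with a prescribed Lipschitz bound, and found that elastic and rigid obstacles give markedly different results. They left optimality conditions open. Later work on shape design for variational inequalities, such as [16], has concentrated on stationarity and algorithms. We ask whether the problem itself, with no restriction on geometry or topology, selects a regular shape.

The answer depends on the elasticity of the obstacle. Under the assumptions (A1), (A2) below we prove the following.

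* For an elastic obstacle and any compact $K$, optimal shapes exist. Up to null sets they are bounded and, if $d\le4$, smooth. They are analytic if the load is. On the boundary, the state $u$ and an adjoint state $p$ satisfy $|\nabla u||\nabla p|=1$ (Theorem 3.1).
* For a rigid obstacle and analytic data with positive contact pressure, no optimal open set containing $K$ exists if $K$ has a corner. The same holds if $K$ has any non-analytic boundary point of positive upper density. In the plane, the elastic optimal shapes acquire arbitrarily many holes near such a point as the obstacle stiffens (Theorem 4.1).

To our knowledge neither statement was known, and the first is new even for a pointwise state constraint without an obstacle. The general theory of [6] yields only quasi-open minimizers. The closest regularity theorem is due to Buttazzo, Maiale, Mazzoleni, Tortone and Velichkov [7]. It treats the Poisson equation with an affine integral cost whose weight is locally comparable to the load, and it works with stable blow-ups. In our problem the place of the weight is taken by an unknown measure on $K$, and the state equation is nonsmooth. We have to prove the comparability of state and adjoint, and to construct the multiplier before the boundary is known to be smooth. The blow-ups turn out to be minimizers of the Alt–Caffarelli functional.

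Several ideas are borrowed. Estimates by adding balls and removing sublevel sets come from [2, 5], and the iteration in Proposition 2.2 is a form of the box argument of [3]. The reduction of a product condition to a scalar one by the boundary Harnack principle is from [1]. Measures as multipliers of state constraints are classical ([10]).

Section 1 replaces the ICP by a convex set of subsolutions. Section 2 establishes continuity and linear growth of optimal states. Section 3 contains the optimality conditions and the regularity theorem, and Section 4 deals with the rigid obstacle.

## 1 Problem formulation and preliminaries

We write $|E|$ for Lebesgue measure, $(w)_A$ for the mean of $w$ over a ball or sphere $A$, and $V(w)=|\{w>0\}|$. The centre of a ball $B_r(z)$ is omitted when it is clear. We put $H^1=H^1(\mathbb R^d)$, extend elements of $H^1_0(\Omega)$ by zero and, for measurable $E$, set
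$$H(E)=\{v\in H^1\mid v=0\text{ a.e. outside }E\}.$$
Positive constants $c,C$ may depend on the data and on the optimal state under study. We always assume:

**(A1)** $d\ge2$ and $K\subset\mathbb R^d$ is nonempty and compact. Further, $f\in C^\infty(\mathbb R^d)$, $\varphi\in C(\mathbb R^d)$ and $g\in C(K)$ satisfy $0<f\le M$, $\varphi\ge\varphi_0>0$ and $g\ge g_0>0$.

Let $\Omega$ be open with $|\Omega|<\infty$. The downward deflection $u=u_\Omega\in H^1_0(\Omega)$ under the load $f$, over an obstacle at depth $\varphi$, solves the ICP
$$\lambda:=\Delta u+f\ge0,\qquad u\le\varphi+k\lambda,\qquad \lambda(\varphi+k\lambda-u)=0\quad\text{in }\Omega. \tag{1.1}$$
This is [19, (3.4)] with reversed signs. The obstacle is rigid if $k=0$. For $k>0$, (1.1) is equivalent to
$$-\Delta u+\beta(u)=f,\qquad \beta(u):=\gamma(u-\varphi)_+,\quad \gamma:=1/k. \tag{1.2}$$
We allow $k=\infty$, which means that there is no obstacle. The contact set is $\{u\ge\varphi\}$, so the packaging problem is the case $g=\varphi$ of
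$$\text{minimize }|\Omega|\quad\text{subject to}\quad \Omega\supset K\text{ open},\ \ |\Omega|<\infty,\ \ u_\Omega\ge g\text{ on }K. \tag{1.3}$$
We denote the infimum by $m$ and assume:

**(A2)** Problem (1.3) has an admissible set.

The state $u_\Omega$ minimizes $\int\frac12|\nabla v|^2+\frac\gamma2(v-\varphi)_+^2-fv$ over $H^1_0(\Omega)$. For $|E|<\infty$, let $v_E$ be the minimizer over $H(E)$. If $k=0$, the middle term is replaced by the constraint $v\le\varphi$ and we put $\beta=0$. Below, $X$ stands for either of these spaces.

**Definition 1.1** *The set $\mathcal S=\mathcal S_k$ of subsolutions consists of all $w\in H^1$ such that $w\ge0$, $V(w)<\infty$ and*
$$\nu_w:=\Delta w+f-\beta(w)\ge0\quad\text{in }\mathcal D'(\mathbb R^d).$$
*For $k=0$ we also require $w\le\varphi$.*

By approximation, $\nu_w\ge0$ may be tested with any nonnegative $\eta\in H^1$ such that $V(\eta)<\infty$.

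**Lemma 1.1** *(a) Let $0\le w\in H^1$ and $\Delta w\ge-A$, where $A\ge0$. Then $w(x):=\lim_{r\downarrow0}(w)_{B_r(x)}$ exists everywhere. This representative, which we always use, is bounded, upper semicontinuous and tends to zero at infinity. The set $\{w>0\}$ has density one at each of its points, and*
$$w(x)\le(w)_{B_r(x)}+Ar^2,\qquad w(x)\le(w)_{\partial B_r(x)}+Ar^2. \tag{1.4}$$

*(b) If, in addition, $\{w>0\}$ fills at most half of $B_r(x)$ whenever $w(x)>0$, then $w\le2Ar^2$. In particular, every $w$ as in (a) satisfies $w\le C_dA\,V(w)^{2/d}$.*

*(c) Let $v\in H^1_{\rm loc}$, $v_+\in X$ and $F\in L^2_{\rm loc}$. Suppose that $\int\nabla v\cdot\nabla\eta\le\int F\eta$ for all $0\le\eta\in X$ compactly supported in an open set $O$. Then $-\Delta v_+\le F1_{\{v>0\}}$ in $O$.*

*Proof.* Part (a) holds because $w+A|\cdot-x|^2/(2d)$ is subharmonic and $w\in L^2$. In (b), (1.4) gives $\sup w\le\frac12\sup w+Ar^2$; for the last claim take $|B_r|=2V(w)$. For (c), test with $\eta\min\{v_+/\varepsilon,1\}$, where $0\le\eta\in C_c^\infty(O)$, and let $\varepsilon\downarrow0$. □

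**Lemma 1.2** *The minimizer $v$ over $X$ is the largest element of $\mathcal S\cap X$. If $w\in\mathcal S$ and $t\ge0$, then $(w-t)_+\in\mathcal S\cap H_0^1(U)$ for every open $U\supset\{w>t\}$.*

*Proof.* Since $f>0$, we have $v\ge0$, and Lemma 1.1(c) gives $v\in\mathcal S$ and $(w-t)_+\in\mathcal S$. For $w\in\mathcal S\cap X$, testing with $(w-v)_+$ gives $w\le v$. Finally, $\{w\ge t'\}$ is a compact subset of $U$ for $t'>t$. Thus $(w-t')_+\in H^1_0(U)$, and we let $t'\downarrow t$. □

For $k>0$ and $w\in\mathcal S\cap X$, the gain $h=v-w\ge0$ satisfies $0\le\beta(v)-\beta(w)\le\gamma h$ and
$$\int\nabla h\cdot\nabla\eta+(\beta(v)-\beta(w))\eta=\langle\nu_w,\eta\rangle\ge0\qquad(0\le\eta\in X). \tag{1.5}$$

**Proposition 1.1** *One has $m=\min\{V(w)\mid w\in\mathcal S,\ w\ge g\text{ on }K\}>0$. Every $w$ in this set with $V(w)\le m+1$ satisfies*
$$\inf_K(w-g)\le C\,(V(w)-m). \tag{1.6}$$

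*Proof.* By Lemma 1.2, every open set of finite measure containing $\{w>0\}$ is admissible, and the state of an admissible set belongs to $\mathcal S$. So the two infima agree. They are positive by Lemma 1.1(b).

A minimizing sequence is bounded in $L^\infty$, and also in $H^1$ since $\int|\nabla w|^2\le M\int w$. A subsequence converges weakly and a.e. to some $w\in\mathcal S$. Fatou's lemma gives $V(w)\le m$. Passing to the limit in (1.4) and letting $r\downarrow0$ gives $w\ge g$ on $K$.

For any $w\in\mathcal S$, testing with $\min\{w,t\}$ gives $\int_{\{w\le t\}}|\nabla w|^2\le MtV(w)$. The coarea formula and the isoperimetric and Cauchy–Schwarz inequalities yield
$$t\,|\{w>t\}|^{2-2/d}\le C\,V(w)\,|\{0<w\le t\}|. \tag{1.7}$$
For $t=\inf_K(w-g)$ the function $(w-t)_+$ is feasible. Hence $|\{w>t\}|\ge m$, and (1.6) follows. □

From here to the end of Section 3, let $k>0$.

**Definition 1.2** *A minimizer $u$ in Proposition 1.1 is an optimal state if $u=v_\Omega$, where $\Omega=\{u>0\}$. It is irreducible if there is no $E\subset\Omega$ with $0<|E|<|\Omega|$ and $u1_E\in H^1$.*

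If $w$ is any minimizer, then $v_{\{w>0\}}$ is an optimal state.

**Proposition 1.2** *Every optimal state is a finite sum of functions $u_i$ with disjoint positivity sets, where $u_i$ is an irreducible optimal state for a compact set $K_i$ and the $K_i$ partition $K$. Each partial sum is an optimal state for the corresponding union.*

*Proof.* Let $E$ be as in Definition 1.2, and put $u_1=u1_E$, $u_2=u-u_1$. Gradients vanish a.e. on zero sets, so $u_1=v_E$ and $u_2=v_{\Omega\setminus E}$. By Lemma 1.1(a), $u_1u_2=0$ everywhere, and the sets $K_i=K\cap\{u_i\ge g_0\}$ are compact and partition $K$. Neither is empty, by minimality of $u$.

If $w$ were better than $u_1$ for $K_1$, then $v_{\{w>0\}\cup\{u_2>0\}}$ would be better than $u$. So $u_1$ is optimal, and likewise $u_2$. The same argument applies to partial sums. The splitting terminates because $V(u_i)\ge c$ by Lemma 1.1(b). □

## 2 Growth of optimal states

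In this section $u$ is an irreducible optimal state, $\Omega=\{u>0\}$ and $\nu=\nu_u$.

### 2.1 Continuity

The set $\Omega$ is not yet known to be open. The next lemma replaces the Harnack inequality.

**Lemma 2.1** *For each $\delta>0$ there is $C_\delta$ with the following property. Let $0\le h\in H^1$ satisfy $\int\nabla h\cdot\nabla\eta+\gamma h\eta\ge0$ for all $0\le\eta\in H(\Omega)$, and let $|\Omega\cap\{h\ge1\}|\ge\delta$. Then $u\le C_\delta h+g_0/2$ a.e.*

*Proof.* Testing with $u^2/(h+\varepsilon)$ gives
$$\int\frac{u^2|\nabla h|^2}{(h+\varepsilon)^2}\le4\int|\nabla u|^2+2\gamma\int u^2 .$$
Hence $uh/(h+\varepsilon)$ is bounded in $H^1$, uniformly in $h$ and $\varepsilon$.

We claim that for each $\delta'>0$ there is $\tau>0$ such that $|\Omega\cap\{h<\tau\}|\le\delta'$ for all these $h$. Otherwise there are $h_j$ with $|\Omega\cap\{h_j<1/j\}|>\delta'$. By compactness of $uh_j/(h_j+1)$, a subsequence converges a.e. in $\Omega$ to a function $h_\infty$ with values in $[0,\infty]$. The functions $uh_\infty/(h_\infty+\varepsilon)$ obey the same $H^1$ bound, so $u1_{\{h_\infty>0\}}\in H^1$. But $|\{h_\infty>0\}|\ge\delta$ and $|\{h_\infty=0\}|\ge\delta'$, contrary to irreducibility.

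Put $v=(u-\|u\|_\infty h/\tau)_+$. Then $V(v)\le\delta'$, and $\Delta v\ge-M-\gamma\|u\|_\infty$ by Lemma 1.1(c). For small $\delta'$, Lemma 1.1(b) gives $v\le g_0/2$. □

**Proposition 2.1** *The function $u$ is uniformly continuous, $\Omega$ is open and connected, and $u=u_\Omega$.*

*Proof.* We first show that for each $b>0$ there are $C_b,r_b>0$ such that
$$r\le r_b,\quad(u)_{\partial B_r(z)}\ge b\quad\Longrightarrow\quad\nu(B_r(z))\le C_br^d. \tag{2.1}$$
Let $E=\Omega\cup B_{2r}$, $u'=v_E$ and $h=u'-u$. In $B_{2r}$ we have $|\Delta u'|\le C$, so Harnack's inequality gives $u'\ge cb$ on $B_{3r/2}$ for small $r$. Choose $\zeta\in C_c^\infty(B_{3r/2})$ with $1_{B_r}\le\zeta\le1$. We may assume that $\Lambda:=\langle\nu,\zeta\rangle>0$. Define $h_0\in H(E)$ by
$$\int\nabla h_0\cdot\nabla\eta+\gamma h_0\eta=\Lambda^{-1}\langle\nu,\zeta\eta\rangle\qquad(\eta\in H(E)).$$
By (1.5) and comparison, $0\le\Lambda h_0\le h$.

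The test function $u'$ gives $cb\le(M+\gamma\|u'\|_\infty)\int h_0$. The test function $\min\{h_0,t\}$ gives $\|\nabla\min\{h_0,t\}\|_2^2\le t$. By Sobolev's inequality, $|\{h_0>t\}|\le Ct^{-d/(d-1)}$. Since $|E|\le m+1$, these two bounds imply $|\{h_0\ge\tau\}|\ge2\delta$ for some $\tau,\delta>0$ depending on $b$ but not on the ball.

If $|B_{2r}|\le\delta$, Lemma 2.1 applies to $h_0/\tau$. It gives $u\le C_bh/\Lambda+g_0/2$ a.e., and hence everywhere by taking means. Thus $h\ge c_b\Lambda$ on $K$, and (1.6) yields (2.1).

Let $s(r)=(u)_{\partial B_r(z)}$. Then $s(0+)=u(z)$ and $s'(r)=\Delta u(B_r)/|\partial B_r|$ a.e. After enlarging $C_b$, (2.1) gives $s'(r)\le C_br$ as long as $s(r)\ge b$. Consequently
$$u(z)\ge s(r)-C_br^2\quad\text{whenever } r\le r_b\text{ and } s(r)-C_br^2>b.$$
Let $u(x)=2b>0$. Spherical means depend continuously on the centre, so (1.4) gives $\liminf_{z\to x}u(z)\ge u(x)-(M+C_b)r^2$ for all small $r$. Thus $u$ is lower semicontinuous, and by Lemma 1.1(a) it is uniformly continuous. The remaining claims follow from irreducibility and Lemma 1.2. □

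### 2.2 Linear growth at the boundary

Fix a compact $Z\subset\Omega$ whose interior is connected and contains $K$, the set $\{u\ge\varphi_0/2\}$ and a ball $\bar B_{2\rho}(x_*)$. Put $B_*=B_\rho(x_*)$ and $a=\frac13\min_Zu$. Let $G_x$ be the Green function of $-\Delta$ in $\Omega$ with pole $x$, and define $q\in H^1_0(\Omega)$ by
$$-\Delta q+\gamma1_Zq=1_{B_*}.$$
In $\{0<u<2a\}$ the functions $q$ and $G_x$, $x\in Z$, are harmonic, and $u$ is superharmonic. They are comparable on the compact set $\{u=2a\}$. By the maximum principle,
$$cq\le G_x\le Cq,\qquad q\le Cu\qquad\text{on }\{u\le2a\},\quad x\in Z. \tag{2.2}$$
So $q$ and $G_x$ are continuous and subharmonic in $\{u<2a\}$. Lemma 1.1(c), applied to $Cu-q$, shows that $\Delta q\le C\nu$ there.

Call $B_r(z)$ an *outer ball* if $u(z)\le a$ and $r\le r_0$. Here $r_0$ is so small that $B_{10r}(z)\subset\{u<2a\}$. It will be decreased finitely many times.

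**Lemma 2.2** *Let open sets $\Omega_j$ agree with $\Omega$ outside a fixed number of balls whose radii tend to zero. Let $v_j\in H^1_0(\Omega_j)$ and $v\in H^1_0(\Omega)$ solve the same equation, either (1.2) or a Poisson equation with bounded right-hand side. Then $v_j\to v$ in $L^2$. If $v=u$, then $v_j\le u+o(1)$ uniformly.*

*Proof.* The functions $h_j=v_j-v$ are uniformly bounded by Lemma 1.1. Since $d\ge2$, there are cut-offs $\zeta_j$, equal to one near the closed balls, with $\|\zeta_j\|_{H^1}\to0$. Testing with $(1-\zeta_j)^2h_j$ gives $\|\nabla((1-\zeta_j)h_j)\|_2\le\|h_j\nabla\zeta_j\|_2\to0$, so $h_j\to0$ in $L^2$. For the last claim, apply (1.4) to $(v_j)_+$ and use the uniform continuity of $u$. □

**Lemma 2.3** *For an outer ball $B_r(z)$ and $s(r)=(q)_{\partial B_r(z)}$,*
$$c\,s(r)\,\Delta q(B_r)\le\min_K\,(u_{\Omega\cup B_{2r}}-u)\le C\,|B_{2r}\setminus\Omega|. \tag{2.3}$$

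*Proof.* Let $u'$ and $q'\ge q$ be the analogues of $u$ and $q$ on $\Omega\cup B_{2r}$, and let $h=u'-u$. For small $r_0$, Lemma 2.2 gives $u'\le\varphi_0$ outside $Z$. Hence $\beta(u')-\beta(u)\le\gamma1_Zh$. By (1.5) and Harnack's inequality for $q'$ in $B_{2r}$,
$$\int_{B_*}h=\int\nabla q'\cdot\nabla h+\gamma1_Zq'h\ge\langle\nu,q'\rangle\ge c\,q'(z)\,\nu(B_r)\ge c\,s(r)\,\Delta q(B_r).$$
Inside $Z$, the function $h\ge0$ solves a linear equation with potential in $[0,\gamma]$. Harnack's inequality gives $\min_Kh\ge c\int_{B_*}h$. The upper bound follows from (1.6). □

**Lemma 2.4** *For an outer ball $B_r(z)$ and $t>0$,*
$$|\{0<u\le t\}\cap\bar B_r|\le C\,t\,r^{d-2}\sup_{B_{3r}}q. \tag{2.4}$$

*Proof.* Denote the set on the left by $A$ and assume that $|A|>0$. Let $\Omega'=\Omega\setminus A$, $u'=u_{\Omega'}$ and $\ell=u-u'$. By Lemma 1.2, $(u-t)_+\le u'\le u$, so $0\le\ell\le t$. Moreover, $\ell$ is subharmonic in $\Omega'$.

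Take a standard cut-off $\zeta\in C_c^\infty(B_{2r})$ equal to one near $\bar B_r$. Then $-\Delta((1-\zeta)\ell)\le2\nabla\zeta\cdot\nabla\ell+\ell\Delta\zeta$ in $\Omega$. For $x\in K$, Green's formula, Caccioppoli's inequality for $G_x$ and (2.2) give
$$\ell(x)\le-\int\ell\,(2\nabla G_x\cdot\nabla\zeta+G_x\Delta\zeta)\le C\,t\,r^{d-2}\sup_{B_{3r}}q .$$
It remains to show that $|A|\le C\max_K\ell$.

Choose $B=B_R(x_*)$ with $|B\setminus\Omega'|=|A|/2$. Then $R\ge2\rho$ and $|B|\le m$. Put $u''=u_{\Omega'\cup B}$ and $h=u''-u'$. Let $\psi\in H^1_0(B)$ solve $-\Delta\psi+\gamma\psi=f1_{B_*}$. By comparison and Hopf's lemma, $u''\ge\psi\ge c\operatorname{dist}(\cdot,\partial B)$ in $B$, uniformly in $R$.

The function $\tilde h=\min\{h,\psi\}\in H^1_0(B)$ is a supersolution of $-\Delta+\gamma$ and equals $\psi$ a.e. on $B\setminus\Omega'$. Hardy's inequality and the test function $\psi-\tilde h$ give
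$$c|A|\le\int_B|\nabla\tilde h|^2\le\int_B\nabla\tilde h\cdot\nabla\psi+\gamma\tilde h\psi\le M\int_{B_*}h\le C\min_Kh .$$
Since $|\Omega'\cup B|<m$, there is $x\in K$ with $u''(x)<g(x)\le u(x)$. At this point $c|A|\le h(x)<\ell(x)$. □

**Proposition 2.2** *The set $\Omega$ is bounded. The functions $u$ and $q$ are Lipschitz on $\mathbb R^d$ and comparable to $\operatorname{dist}(\cdot,\mathbb R^d\setminus\Omega)$. For $z\in\bar\Omega$ and $r\le r_0$ one has $\sup_{B_r(z)}u\ge cr$. If $z\in\partial\Omega$, then also*
$$|B_r\setminus\Omega|\ge cr^d,\qquad|\{0<u\le t\}\cap B_r|\le Ctr^{d-1}\quad(t>0), \tag{2.5}$$
$$u_{\Omega\cup B_{2r}}\ge u+cr^d\quad\text{on }K. \tag{2.6}$$

*Proof.* *Upper bound.* Since $s'(r)=\Delta q(B_r)/|\partial B_r|$, (2.3) gives $(s^2)'\le Cr$. As $q$ is subharmonic, outer balls satisfy
$$\sup_{B_r(z)}q\le C\,(q(z)+r). \tag{2.7}$$

*Comparison of $u$ and $q$.* Let $t$ be small and $0<u(z)<t$. By (2.2), (2.4) and (2.7), the set $\{0<u<t\}$ fills at most half of $B_{Lt}(z)$, for a large fixed $L$. Put $A_t=\max_{\{u\ge t\}}u/q$. The function $v=(u-A_tq)_+$ vanishes outside $\{0<u<t\}$ and satisfies $\Delta v\ge-M$. By Lemma 1.1(b), $v\le Ct^2$. Therefore $u\le A_tq+Ctu$ on $\{u\ge t/2\}$, which means
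$$A_{t/2}\le A_t/(1-Ct).$$
Iterating, we obtain $u\le Cq$. With (2.7) and interior gradient estimates, $u$ and $q$ are Lipschitz. The second inequality in (2.5) follows from (2.4).

*Lower bound.* Let $0<u(z)\le a$ and $S(r)=r^{-1}\sup_{B_r(z)}q$. Taking $t=\sup_{B_r}u$ in (2.4) gives $|\Omega\cap B_r|\le Cr^dS(3r)^2$. The mean value inequality then gives $S(r/2)\le CS(3r)^3$. If $S(3r)$ were small, $S$ would stay bounded along the radii $3r6^{-j}$. This is impossible because $q(z)>0$.

Hence $S\ge c$, which gives the bound on $\sup_{B_r(z)}u$ for all $z\in\bar\Omega$. Since $u$ vanishes at infinity, $\Omega$ is bounded. Harnack's inequality gives the lower bound by the distance.

Finally, let $z\in\partial\Omega$. Then $s(r)\ge cr$ and $s(\varepsilon r)\le C\varepsilon r$. For small fixed $\varepsilon$ this forces $\Delta q(B_r)\ge cr^{d-1}$. Now (2.3) gives (2.6) and the first inequality in (2.5). □

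### 2.3 The boundary kernel

**Proposition 2.3** *There are $\alpha>0$ and functions $P_z\in C(Z)$, $z\in\partial\Omega$, with $c\le P_z\le C$ and $\|P_z-P_{z'}\|_\infty\le C|z-z'|^\alpha$, such that*
$$|G_x-P_z(x)\,u|\le Cr^{1+\alpha}\quad\text{in }B_r(z),\qquad x\in Z,\ r\le r_0. \tag{2.8}$$

*Proof.* We use the boundary Harnack inequality [20, Thm. 1.3]. It requires that $\Omega$ be locally the positivity set of a Lipschitz subharmonic function which dominates a multiple of the distance to the complement, grows at least linearly from boundary points, and satisfies (2.5). The function $q$ has these properties.

The conclusion is as follows. If $v$ is positive and harmonic in $\Omega\cap B_R(z)$ and vanishes continuously on $\partial\Omega\cap B_R(z)$, then $\sup v/q\le C\inf v/q$ on $\Omega\cap B_{cR}(z)$. The usual iteration gives $\alpha\in(0,\frac13]$ such that
$$\operatorname{osc}_{\Omega\cap B_r(z)}v/q\le C(r/R)^{3\alpha}\quad\text{if } 0\le v\le Cq.$$

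Apply this to $G_x$ with fixed $R$. Apply it also to the harmonic replacement $u_R$ of $u$ in $\Omega\cap B_R(z)$ with $R=r^{2/3}$, noting that $0\le u-u_R\le MR^2$. We find that in $B_r(z)$ both $G_x$ and $u$ differ from bounded multiples of $q$ by $O(r^{1+\alpha})$.

Choose $y_r\in\bar B_r(z)$ with $u(y_r)\ge cr$. Then (2.8) holds with $G_x(y_r)/u(y_r)$ in place of $P_z(x)$. This quotient changes by $O(r^\alpha)$ when $r$ is replaced by a radius in $[r/2,r]$. It therefore converges, uniformly in $x\in Z$, to a limit $P_z(x)$ satisfying (2.8). The Hölder bound follows by comparing (2.8) for $z$ and $z'$ at $y_r$, with $r=|z-z'|$. □

## 3 Optimality conditions and regularity

Until Theorem 3.1 we keep the setting of Section 2.

### 3.1 Blow-ups and their variations

A *blow-up* at $z\in\partial\Omega$ is a locally uniform limit $u_0$ of $u_j(y)=u(z+r_jy)/r_j$, where $r_j\downarrow0$. By Proposition 2.2, blow-ups exist along subsequences. They are Lipschitz and subharmonic, and they inherit the lower growth bound and the density bound for the zero set. By (2.5), $1_{\{u_j>0\}}\to1_{\{u_0>0\}}$ in $L^1_{\rm loc}$. Together with interior estimates, this gives $u_j\to u_0$ in $H^1_{\rm loc}$.

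We call $z$ *flat* if $u(x)=\kappa(z)\langle x-z,n\rangle_++o(|x-z|)$ for some $\kappa(z)>0$ and some unit vector $n$.

**Lemma 3.1** *A point at which a ball touches $\partial\Omega$ from inside or from outside is flat. In particular, flat points are dense in $\partial\Omega$.*

*Proof.* At such a point, a Lipschitz positive harmonic function vanishing on the nearby boundary has a linear expansion in nontangential cones ([9, Lemma 11.17]). Apply this to $G_x$ and use (2.8). In suitable coordinates, all blow-ups equal $\kappa y_d$ on $\{y_d>0\}$, with the same $\kappa\ge0$. We must show that they vanish on $\{y_d<0\}$; the growth bound then gives $\kappa>0$. For an exterior ball this is clear.

For an interior ball, suppose that $v=u_01_{\{y_d<0\}}\not\equiv0$. The function $I(R)=R^{-d-1}\int_{\partial B_R}v|y_d|$ is bounded, and
$$I'(R)=R^{-d-1}\int_{B_R\cap\{y_d<0\}}|y_d|\,\Delta v\ge0.$$
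Any limit of $v(Ry)/R$ as $R\to\infty$ therefore has constant $I>0$. It is harmonic in the half-space, and so it is a positive multiple of $|y_d|$ there. The corresponding limit of $u_0(Ry)/R$ is positive a.e., since $\kappa>0$ by Hopf's lemma. This contradicts the density bound for the zero set. □

A *variation* of a blow-up $u_0$ is a pair
$$(\omega,D)=\Big(\int1_{\{w_0>0\}}-1_{\{u_0>0\}},\ \int|\nabla u_0|^2-|\nabla w_0|^2\Big),$$
where $w_0\ge0$ and $w_0-u_0\in H^1$ has compact support.

For $u_0=\kappa(y_d)_+$, take $w_0=\kappa(y_d+\varepsilon\eta)_+$ with $\eta\in C_c^\infty$ and $\int_{\{y_d=0\}}\eta=\pm1$. This gives $(\omega,D)=\pm\varepsilon(1,\kappa^2)+O(\varepsilon^2)$. Dilations multiply a variation of $u_0$ by any positive number. Hence
$$\text{at a flat point $z$, every real multiple of $(1,\kappa(z)^2)$ is a limit of variations.} \tag{3.1}$$

### 3.2 A necessary condition without differentiability

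Put $\mathcal G\xi(x)=\int_ZG_x\xi$ for $\xi\in C(Z)$, and let
$$K_0=K\cap\{u=g\},\qquad Z_\pm=\{x\in Z\mid\pm\gamma(u-\varphi)\ge0\}.$$
Let $\mathcal C$ consist of all functions $e+\mathcal G\xi$ with $e,\xi\in C(Z)$ and
$$e>0\text{ on }K_0,\qquad\xi>\gamma e\text{ on }Z_+,\qquad\xi>0\text{ on }Z_-. \tag{3.2}$$
This is an open convex cone in $C(Z)$. Here $e$ and $\xi$ are first-order changes of the deflection and of the contact force. Only a subsolution is needed, so complementarity does not appear in (3.2).

**Lemma 3.2** *One has $P_z\in\mathcal C$ for every $z\in\partial\Omega$.*

*Proof.* Let $\hat G_x$ be the Green function of $-\Delta+(\gamma+1)1_Z$ in $\Omega$. With $y_r$ as in Proposition 2.3, put $e_r(x)=\hat G_x(y_r)/u(y_r)$. The proof of (2.2) applies to $\hat G_x$, so $e_r\ge c$ on $Z$. By the resolvent identity,
$$e_r(x)+(\gamma+1)\mathcal Ge_r(x)=G_x(y_r)/u(y_r)\to P_z(x)\quad\text{uniformly on }Z.$$
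The operator $\mathcal G$ is compact and positive semidefinite, so $I+(\gamma+1)\mathcal G$ is invertible on $C(Z)$. Thus $e_r\to e\ge c$, and we take $\xi=(\gamma+1)e$. □

**Proposition 3.1** *Let $z_1,\dots,z_N\in\partial\Omega$ be distinct points at which blow-ups exist along a common sequence $r_j\downarrow0$. Let $(\omega_i,D_i)$ be variations of these blow-ups. If $\sum_iD_iP_{z_i}\in\mathcal C$, then $\sum_i\omega_i\ge0$.*

*Proof.* Write $r=r_j$.

*Step 1: perturbed sets.* Choose $R$ and a cut-off $\chi\in C_c^\infty(B_{R/2})$ equal to one on the supports of all the functions $w_0-u_0$. In each ball $B_{Rr}(z_i)$, replace the rescaled state $u_j$ by $\chi w_0+(1-\chi)u_j$. Scaling back gives a function $w\in H^1$, which we take quasi-continuous.

Remove the balls $\bar B_{Rr/2}(z_i)$ from $\Omega$. Then add open sets $U_i\Subset B_{Rr}(z_i)$ which contain $\{w>0\}\cap\bar B_{Rr/2}(z_i)$ and exceed it in measure by $o(r^d)$. Call the result $\Omega_j$. Then $w\in H_0^1(\Omega_j)$, and the convergence of the blow-ups gives
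$$|\Omega_j|=m+r^d\Big(\sum_i\omega_i+o(1)\Big),\qquad\int_{B_{Rr}(z_i)}|\nabla u|^2-|\nabla w|^2=r^d(D_i+o(1)). \tag{3.3}$$
It suffices to show that $\Omega_j$ is admissible along a subsequence.

*Step 2: an energy bound.* Freeze the contact force, and let $\tilde u\in H^1_0(\Omega_j)$ solve $-\Delta\tilde u=f-\beta(u)$. Put $h=\tilde u-u$. Note that $\beta(u)=0$ near the points $z_i$.

By (2.5) there is $L>1$ such that the annuli $A_s=B_{Ls}(z_i)\setminus B_s(z_i)$ satisfy $|A_s\setminus\Omega|\ge cs^d$ for small $s$. If $s\ge Rr$, then $h=0$ a.e. on $A_s\setminus\Omega$. Poincaré's inequality gives
$$\|h\|_{L^2(A)}\le Cs\|\nabla h\|_{L^2(A)}\quad\text{for }A=A_s\text{ and }A=B_{Ls}(z_i). \tag{3.4}$$
For radii $s_i\ge Rr$ of order $r$, let $\zeta_i\in C_c^\infty(B_{Ls_i}(z_i))$ be standard cut-offs equal to one on $B_{s_i}(z_i)$, and let $\zeta=\sum\zeta_i$.

First take $s_i=Rr$. The function $(1-\zeta)h$ is a test function for both $u$ and $\tilde u$. Therefore
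$$\int|\nabla h|^2=\int\nabla h\cdot\nabla(\zeta h)=\int f\zeta\tilde u-\nabla u\cdot\nabla(\zeta\tilde u)-\nabla h\cdot\nabla(\zeta u).$$
By (3.4) and the Lipschitz bound, the right-hand side is at most $Cr^d+Cr^{d/2}\|\nabla h\|_2$. Thus $\|\nabla h\|_2^2\le Cr^d$.

*Step 3: the effect on $Z$.* Fix an integer $J$. Now choose $s_i\in\{L^lRr\mid0\le l<J\}$ so that $\int_{A_{s_i}}|\nabla h|^2\le Cr^d/J$. Green's formula for $(1-\zeta)h$, together with (2.8) and (3.4), gives for $x\in Z$
$$h(x)=\int G_x\,(2\nabla\zeta\cdot\nabla h+h\Delta\zeta)=\sum_iP_{z_i}(x)\,\Phi_i+O_J(r^{d+\alpha}),$$
where
$$\Phi_i=\int(u\nabla h-h\nabla u)\cdot\nabla\zeta_i=O_J(r^d).$$

To bound $\Phi_i$ from below, use $|\nabla w|^2\ge2\nabla w\cdot\nabla\tilde u-|\nabla\tilde u|^2$. Test the equation of $u$ with $\zeta_iu$, and that of $\tilde u$ with $\zeta_iw$ and $\zeta_i\tilde u$. The terms containing $f$ are $O_J(r^{d+1})$, and $w=u$ where $\nabla\zeta_i\ne0$. We obtain
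$$\begin{aligned}\int\zeta_i(|\nabla u|^2-|\nabla w|^2)&\le\int(2u\nabla\tilde u-u\nabla u-\tilde u\nabla\tilde u)\cdot\nabla\zeta_i+O_J(r^{d+1})\\&=\Phi_i-\int h\nabla h\cdot\nabla\zeta_i+O_J(r^{d+1}).\end{aligned}$$
By (3.4), the last integral is at most $Cr^d/J$ in modulus, with $C$ independent of $J$. In view of (3.3), along a subsequence
$$r^{-d}h\to\sum_i\bar\Phi_iP_{z_i}\ \text{ in }C(Z),\qquad\bar\Phi_i\ge D_i-C/J .$$
Take $J$ so large that $\sum(D_i-C/J)P_{z_i}\in\mathcal C$. By Lemma 3.2 the limit lies in $\mathcal C$. Write it as $e+\mathcal G\xi$ with (3.2).

*Step 4: admissibility.* Put $\lambda_j=\beta(u)+r^d\xi1_Z$, and let $v_j\in H^1_0(\Omega_j)$ solve $-\Delta v_j=f-\lambda_j$. The function $r^{-d}(\tilde u-v_j)$ is the potential of $\xi1_Z$ in $\Omega_j$. It is uniformly bounded and, by Lemma 2.2 and interior estimates, tends to $\mathcal G\xi$ uniformly on $Z$. Hence
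$$v_j=u+r^d(e+o(1))\quad\text{uniformly on }Z.$$
By (3.2) and compactness, for large $j$ we have $v_j\ge g$ on $K$, and $\lambda_j\ge\max\{0,\gamma(v_j-\varphi)\}$ on $Z$. Outside $Z$, Lemma 2.2 applied to $\tilde u$ gives $v_j\le\varphi_0$. Thus $-\Delta v_j+\beta(v_j)\le f$ in $\Omega_j$. By comparison, $u_{\Omega_j}\ge v_j\ge g$ on $K$. □

### 3.3 The regularity theorem

We use two results on the one-phase Bernoulli problem.

**(R1)** ([2, 23]) There is a critical dimension $d^*$ with the following property. Let $w\ge0$ locally minimize $\int|\nabla w|^2+Q^21_{\{w>0\}}$, with a constant $Q>0$. Then the free boundary is smooth, and $|\nabla w|=Q$ on it, outside a closed set. This set is empty if $d<d^*$ and has Hausdorff dimension at most $d-d^*$ otherwise.

One has $5\le d^*\le7$ ([17, 12]). A recent preprint, discussed in [14], gives $d^*=7$; we do not use this.

**(R2)** ([11, Thm. 1.1]) Let $w\ge0$ be a viscosity solution of $-\Delta w=f$ in $\{w>0\}$, $|\nabla w|=Q$ on $\partial\{w>0\}$, with $f$ bounded and continuous and $Q\ge c$ Hölder continuous. There is $\varepsilon>0$ with the following property. If $z$ is a free boundary point, $r\le\varepsilon$, $|n|=1$ and
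$$(\langle x-z,n\rangle-\varepsilon r)_+\le w(x)/Q(z)\le(\langle x-z,n\rangle+\varepsilon r)_+\quad\text{in }B_r(z),$$
then the free boundary is a $C^{1,\alpha'}$ graph in $B_{r/2}(z)$, for some $\alpha'>0$.

**Theorem 3.1** *Let (A1), (A2) hold and $0<k\le\infty$. Then (1.3) has a solution. Every solution is contained in, and differs by a null set from, a solution $\Omega$ with the following properties, where $u=u_\Omega$.*

*(i) The set $\Omega$ is bounded and has finitely many components, whose closures are disjoint. The state $u$ is Lipschitz on $\mathbb R^d$.*

*(ii) Outside a closed set $\Sigma\subset\partial\Omega$, the set $\Omega$ is locally one side of a $C^\infty$ hypersurface, which is analytic if $f$ is. The set $\Sigma$ is empty if $d<d^*$, in particular if $d\le4$. Otherwise its Hausdorff dimension is at most $d-d^*$.*

*(iii) There are a measure $\mu\ge0$ on $K\cap\{u=g\}$, a measurable $\theta$ with $1_{\{u>\varphi\}}\le\theta\le1_{\{u\ge\varphi\}}$, and a function $p>0$ in $\Omega$ such that*
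$$-\Delta p+\gamma\theta p=\mu\ \text{ in }\Omega,\qquad p=0\ \text{ on }\partial\Omega,\qquad|\nabla u|\,|\nabla p|=1\ \text{ on }\partial\Omega\setminus\Sigma. \tag{3.5}$$

*Proof.* By Propositions 1.1, 1.2 and 2.1, optimal states exist and their positivity sets solve (1.3). If $\Omega'$ is any solution, then $v_{\Omega'}$ is an optimal state which is positive in $\Omega'$. So it suffices to consider $\Omega=\{u>0\}$ for an optimal state $u$. In Steps 1–4 we assume that $u$ is irreducible.

*Step 1: the multiplier.* Let $\mathcal L\subset\mathbb R\times C(Z)$ be the linear span of the vectors $(1,\kappa(z)^2P_z)$ with $z$ flat. By (3.1) and Proposition 3.1, $\mathcal L$ does not meet the open convex cone $\mathcal O=(-\infty,0)\times\mathcal C$. Separation gives a number $\tau\ge0$ and a signed measure $\sigma$ on $Z$, not both zero, such that
$$\langle\sigma,\cdot\rangle\ge0\ \text{ on }\mathcal C,\qquad\kappa(z)^2\langle\sigma,P_z\rangle=\tau\ \text{ for all flat }z. \tag{3.6}$$
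Thus $\sigma\ne0$, and so $\sigma$ is strictly positive on the open cone $\mathcal C$. By Lemma 3.2, $\tau>0$, and we normalize $\tau=1$. The function
$$Q(z)=\langle\sigma,P_z\rangle^{-1/2}$$
is positive and Hölder continuous on $\partial\Omega$. It equals $\kappa$ on the dense set of flat points. Hence $Q$ does not depend on the choice of the normalized $\sigma$.

Put $p=\int G_x\,d\sigma(x)$. Then $\langle\sigma,e\rangle+\int_Zp\xi\ge0$ whenever (3.2) holds, and (3.2) holds for $(e,\xi)=(1,\gamma+1)$. By the extension theorem for positive functionals, there are nonnegative measures $\mu$ on $K_0$ and $\pi_\pm$ on $Z_\pm$ such that, for all $e,\xi\in C(Z)$,
$$\langle\sigma,e\rangle+\int_Zp\xi=\int e\,d\mu+\int(\xi-\gamma e)\,d\pi_++\int\xi\,d\pi_- .$$
So $\pi_++\pi_-=p1_Z\,dx$ and $\sigma=\mu-\gamma\pi_+$. We may therefore write $\pi_+=\theta p\,dx$ with $0\le\theta\le1$, and $\theta$ can be chosen as in (iii) if $\gamma>0$. If $\gamma=0$, its choice is immaterial. This gives the equation in (3.5), and (2.2) gives $p=0$ on $\partial\Omega$. Since $\langle\sigma,P_z\rangle>0$, we have $\mu\ne0$, and hence $p>0$.

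*Step 2: blow-ups are minimizers.* Let $z_0\in\partial\Omega$ be a point which is not flat, and let $(\omega,D)$ be a variation of a blow-up $u_0$ at $z_0$. At flat points blow-ups exist along every sequence. So, by (3.1) and Proposition 3.1, the affine space $(\omega,DP_{z_0})+\mathcal L$ does not meet $\mathcal O$.

Separating as in Step 1, we get a measure $\sigma'$ which satisfies (3.6) with $\tau=1$, and $\omega\ge D\langle\sigma',P_{z_0}\rangle$. By the uniqueness of $Q$, this says that $D\le Q(z_0)^2\omega$. Thus $u_0$ locally minimizes $\int|\nabla w|^2+Q(z_0)^21_{\{w>0\}}$.

*Step 3: the singular set.* Suppose that the positive part of a $C^2$ function with nonzero gradient touches $u$ from below or above at $z\in\partial\Omega$. Then a ball touches $\partial\Omega$ at $z$. So $z$ is flat with slope $Q(z)$, and the modulus of that gradient is at most, respectively at least, $Q(z)$. Thus $|\nabla u|=Q$ in the viscosity sense.

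Let $\Sigma$ be the set of points near which $\Omega$ is not one side of a $C^{1,\alpha'}$ graph. By the lower growth bound, uniform closeness to a half-plane solution implies the hypothesis of (R2). So $\Sigma$ contains no flat point.

Let $u_0$ be a blow-up at $z\in\Sigma$. By Step 2, (R1) and (R2), all limit points of the sets $(\Sigma-z)/r_j$ are singular free boundary points of $u_0$. Hence $\Sigma=\emptyset$ if $d<d^*$. Otherwise, suppose that $\mathcal H^s(\Sigma)>0$ for some $s>d-d^*$. Blow up at a point of positive upper density for the Hausdorff content $\mathcal H^s_\infty$. This content is upper semicontinuous under convergence of compact sets, so the singular set of $u_0$ has positive $\mathcal H^s$ measure. This contradicts (R1).

*Step 4: higher regularity.* Near a point of $\partial\Omega\setminus\Sigma$, the functions $u$ and $p$ are $C^{1,\alpha'}$ up to the boundary, and $p$ is harmonic. On the boundary, $|\nabla u|=Q$, and $p/u=Q^{-2}$ by (2.8). This completes (3.5).

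Use the hodograph variables $y=(x',u(x))$, $x_d=H(y)$ of [18]. With $F(\xi)=(1+|\xi'|^2)/\xi_d$, whose Hessian is positive definite for $\xi_d>0$, we get the conormal problem
$$\operatorname{div}\big(\nabla F(\nabla H)\big)=2f(y',H)\ \text{ in }\{y_d>0\},\qquad F_{\xi_d}(\nabla H)=-Q^2\ \text{ on }\{y_d=0\}.$$
Suppose that the boundary is $C^{l,\alpha'}$ with $l\ge1$. By [13, Thms. 2.4 and 3.1], the quotient of a solution of a Poisson equation with smooth right-hand side by a positive harmonic function, both vanishing on such a boundary, is $C^{l,\alpha'}$. Thus $Q^2=u/p\in C^{l,\alpha'}$. Tangential difference quotients and Schauder estimates give $H\in C^{l+1,\alpha'}$. By induction the boundary is smooth.

In the same variables, $\hat p(y)=p(x)$ satisfies $a^{ij}(\nabla H)\partial_{ij}\hat p=f\,\partial_d\hat p$, with elliptic analytic coefficients. The boundary conditions are
$$\hat p=0,\qquad(1+|\nabla'H|^2)\,\partial_d\hat p=(\partial_dH)^2.$$
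The principal part of the linearized system is triangular. It consists of a Dirichlet problem for $\hat p$ followed by an oblique derivative problem for $H$, so the complementing condition holds. Smooth solutions of analytic elliptic systems with analytic complementing boundary conditions are analytic ([21, Ch. 6]). This proves (ii).

*Step 5: several components.* In general we apply Proposition 2.2 and Steps 1–4 to each summand of Proposition 1.2. It remains to exclude a common boundary point $z$ of two components $\Omega_1,\Omega_2$.

By (2.6), the state on $\Omega_1\cup\Omega_2\cup B_{2r}(z)$ is at least $g+cr^d$ on $K_1\cup K_2$. Applying (1.6) to this compact set, we get
$$|B_{2r}(z)\setminus(\Omega_1\cup\Omega_2)|\ge cr^d. \tag{3.7}$$
The corresponding functions $q_1,q_2$ are Lipschitz and subharmonic near $z$, with disjoint positivity sets. Their Alt–Caffarelli–Friedman product
$$r^{-4}\prod_{i=1,2}\int_{B_r(z)}|\nabla q_i|^2|x-z|^{2-d}\,dx$$
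is nondecreasing. For a pair of blow-ups it is therefore constant, and it is positive by the growth bound. By the case of equality ([22, Thm. 2.9]), these blow-ups are positive on complementary half-spaces. This contradicts (3.7). □

*Remark.* Let $0<k\le\infty$, and let $\mathcal J:C(K)\to\mathbb R\cup\{+\infty\}$ be any nonincreasing functional. An open set $\Omega\supset K$ which minimizes $|\Omega|+\mathcal J(u_\Omega|_K)$ with finite value solves (1.3) with $g=u_\Omega|_K$. So Theorem 3.1 applies to it, even if $\mathcal J$ is discontinuous.

*Remark.* In [19] the constraint is handled by the penalty $r\int_K(\varphi-u_\Omega)_+$. For problem (1.3) with $g=\varphi$ and $0<k<\infty$, this penalty is never exact if $\varphi\in C^2$ and $f+\Delta\varphi>0$ on $K$. Indeed, (1.2) then gives $|K\cap\{u=\varphi\}|=0$. Replacing $\Omega$ by $\{u>t\}$ saves measure $ct$ by (1.7), while the penalty is at most $rt\,|K\cap\{u<\varphi+t\}|=o(t)$.

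## 4 The rigid obstacle

In this section $g=\varphi$, and $m_k$ denotes the value of (1.3).

**Definition 4.1** *A point $x_0\in\partial K$ is rough if the following conditions hold.*

* *The functions $f$ and $\varphi$ are analytic near $x_0$, and $(f+\Delta\varphi)(x_0)>0$.*
* *The set $K$ has positive upper Lebesgue density at $x_0$.*
* *In no neighbourhood of $x_0$ is $K$ one closed side of an analytic hypersurface.*

**Lemma 4.1** *Let (A2) hold for $k=0$, and let $B$ be a ball centred at a rough point $x_0$. Then $|\{w>0\}\cup B|>m_0$ for every $w\in\mathcal S_0$ with $w=\varphi$ on $K$.*

*Proof.* We may shrink $B$ so that the data are analytic and $f+\Delta\varphi\ge c$ in $B$. Suppose that $E=\{w>0\}\cup B$ has measure at most $m_0$, and let $v_E\ge w$ be the rigid state. The function $v=\varphi-v_E\ge0$ vanishes on $K$ and solves the classical obstacle problem
$$\Delta v=(f+\Delta\varphi)1_{\{v>0\}}\quad\text{in }B.$$

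We claim that the interior of $\{v=0\}\cap B$ lies in $K$. Otherwise it contains a closed ball $B'$, with centre $y$, which is disjoint from $K$. Let $\Gamma$ be the fundamental solution of $-\Delta$, and put
$$\eta=c\,\big(|B'|\,\Gamma(\cdot-y)-\Gamma*1_{B'}\big).$$
This function is nonnegative, vanishes outside $B'$ and tends to infinity at $y$. Away from $y$ it satisfies $\Delta\eta=c1_{B'}$, so $\Delta(v_E-\eta)\ge-f$ there. Hence $w'=(v_E-\eta)_+$ belongs to $\mathcal S_0$, equals $\varphi$ on $K$ and vanishes near $y$. Then $V(w')<m_0$, contrary to Proposition 1.1.

As $x_0\in\partial K$, the claim shows that $x_0$ is a free boundary point of $v$. The contact set has positive upper density there. By the theorems of Caffarelli [8] and Kinderlehrer–Nirenberg [18], near such a point the contact set is one closed side of an analytic hypersurface. By the claim it coincides with $K$ near $x_0$. So $x_0$ is not rough, a contradiction. □

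By a *hole* of an open set we mean a bounded component of its complement.

**Theorem 4.1** *Let (A1) hold with $g=\varphi$, let (A2) hold for $k=0$, and let $x_0$ be a rough point. For $k>0$, let $\Omega_k$ be any solution of (1.3) with the properties in Theorem 3.1. Then:*

*(a) For $k=0$, problem (1.3) has no solution.*

*(b) As $k\downarrow0$, one has $m_k\to m_0$ and $\liminf|B_\rho(x_0)\setminus\Omega_k|>0$ for every $\rho>0$.*

*(c) If $d=2$, then for every $\rho>0$ the number of holes of $\Omega_k$ contained in $B_\rho(x_0)$ tends to infinity as $k\downarrow0$.*

*Proof.* (a) A solution would contain a ball centred at $x_0$, and its state would contradict Lemma 4.1.

(b) Since $\mathcal S_0\subset\mathcal S_k$, (A2) holds for all $k$, and $m_k\le m_0$. The states $u_k$ of $\Omega_k$ are uniformly bounded, and
$$\int|\nabla u_k|^2+\frac1k\int(u_k-\varphi)_+^2\le\int fu_k\le C. \tag{4.1}$$
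As in Proposition 1.1, any sequence $k\downarrow0$ has a subsequence along which $u_k$ converges a.e. to some $w\in\mathcal S_0$ with $w=\varphi$ on $K$. Fatou's lemma gives $m_0\le V(w)\le\liminf m_k$. With Lemma 4.1 it also gives
$$m_0<|\{w>0\}\cup B_\rho|\le\liminf|\Omega_k\cup B_\rho|\le m_0+\liminf|B_\rho\setminus\Omega_k| .$$

(c) All balls are centred at $x_0$. Suppose that a component of $\mathbb R^2\setminus\Omega_k$ meets $B_s$ and is not contained in $B_{Ls}$, where $M(Ls)^2\le\varphi_0/2$. Then $u_k$ has a zero on each circle $\partial B_t$ with $s<t<Ls$. By (1.4), its mean over this circle is at least $\varphi_0/2$. Hence $\int|\nabla u_k|^2\ge c\log L$. By (4.1) we can therefore fix $L$, independent of $k$, such that for small $s$ every component meeting $B_s$ lies in $B_{Ls}$.

Choose a small $s_1\le\rho/L$. By (b) there is $s_1'<s_1$ such that the complement of $\Omega_k$ meets $B_{s_1}\setminus B_{s_1'}$ for all small $k$. Put $s_2=s_1'/L$ and repeat. For any $N$ and all small $k$, this produces components $F_1,\dots,F_N\subset B_\rho$ such that $F_i$ meets $B_{s_i}\setminus B_{s_i'}$. They are distinct, because $F_l\subset B_{s_i'}$ for $l>i$. □

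*Example.* Take the rectangle $K=[0.25,0.5]\times[0.25,0.75]$ and the unit load of [19], with a flat obstacle $\varphi\equiv\varphi_0$. The function
$$w(x)=\big(\varphi_0-\tfrac14(|x|-1)_+^2\big)_+$$
belongs to $\mathcal S_0$ and equals $\varphi_0$ on $K$. So (A2) holds for every $k$, and the four corners of $K$ are rough. For each $k>0$ the optimal membrane is, up to a null set, bounded by finitely many analytic curves. As $k\downarrow0$, the number of its holes near each corner tends to infinity. For $k=0$ the infimum is not attained. □

## Conclusion

With an elastic obstacle, the planar packaging problem needs no constraint on the boundary. Its solutions are smooth, and (3.5) gives necessary conditions against which a computed shape can be checked. For a polygonal $K$ and analytic nondegenerate data, the rigid problem is a singular limit. Shapes without holes are then not optimal once the obstacle is stiff enough.

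These results concern free topology in the whole space. They do not cover the class of Lipschitz graphs used in [19], and the proofs rely on the sign of the load. We have not estimated how fast the number of holes grows. The regularity of the relaxed rigid minimizer of Proposition 1.1, and existence for a rigid obstacle when $\partial K$ is analytic, are also left open.
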